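# Latching through more patterns than synapses: designed sequences in symmetric Hebbian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priming can be modelled by latching dynamics, in which synaptic depression carries a network from one learned pattern to the next. The symmetric Hebbian rule keeps no record of the order of the patterns. We ask whether a network that has learned only the patterns of a sequence can nevertheless replay more of them than it has synapses. We use the model of Chossat, Krupa and Lavigne in the limit of slow depression. Each pattern has $m$ active neurons out of $N$, and each transition exchanges one neuron through a saddle with one unstable direction. Suppose that the unstable eigenvalue must be at least a small fixed fraction of the inhibition. Then for every $m\ge4$ the greatest possible length is $N^{m-1-o(1)}$, and it is $o(N^{m-1})$. If $m$ may grow with $N$ and the fraction may decrease polynomially, the length can reach $\exp(N^{1/6})$. These sequences are specially designed and are started by a timed cue. With high probability, learning a random sample of $O(N^4\log N)$ of their patterns suffices to replay all of them in order.

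## 1 Introduction

A stimulus is processed faster when a related one has just been seen. Attractor network models explain this priming effect by a spontaneous passage from the pattern coding for the first stimulus to an overlapping pattern coding for the second [3]. A succession of such passages is called latching [4]. Simulations of Potts networks indicate that it can go on indefinitely [5], and a mean-field theory is now available [6].

Chossat, Krupa and Lavigne [1] described latching along a prescribed sequence as a heteroclinic chain. For patterns of two active neurons they found that the symmetric weights must increase along the chain, and inferred that long chains are impractical. In particular, the Hebbian matrix of the chain's own patterns never works in that case. Their Hebbian chain of four patterns uses 61 neurons and many additional patterns. Köksal Ersöz et al. [2] avoided increasing weights by letting noise carry the state across small barriers. The chains of both papers have fewer patterns than neurons.

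Much longer sequences are known in other models. They rely on asymmetric weights [7, 8], on nonlinear asymmetric interactions [9], or on individually chosen symmetric weights [10]. Symmetric networks can also hold exponentially many structured fixed points [11]. None of these works obtains the order of recall from the plain Hebbian sum over the recalled patterns.

We ask whether that sum, which has $N^2$ entries, can drive the replay of more than $N^2$ patterns. We consider the elementary transitions of [1], with a small fixed margin at each saddle and a freely chosen initial state of the synapses. For large $N$ the answer is yes exactly when the patterns have $m\ge4$ active neurons, and the greatest length is then $N^{m-1-o(1)}$. With growing $m$ and a polynomially small margin we reach $\exp(N^{1/6})$. In both cases the sequence is the record of a reversible counter, encoded so that pairwise correlations determine each step.

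Several ingredients come from elsewhere. Depression is known to give a direction to activity in symmetric networks [12, 2]. A ring of layers stores sequences in [13], with directed connections. Our Lemma 1 is a discrete form of the inner product argument of Gowers and Janzer [14]. They construct graphs with $N^{m-1-o(1)}$ cliques of size $m$, no two of which share $m-1$ vertices. Its encoding by rearrangements follows [15, 16]. Here the cliques must also form a single sequence and yield almost exactly prescribed weights. The counter uses Barrington's commutator method [17]; see [18] for reversible gates on general alphabets. The upper bound combines a regularity argument in the manner of Ruzsa and Szemerédi [19] with the increasing weights argument of [1].

## 2 Materials and Methods

We use the model of [1], with time measured in units of the synaptic recovery time $\tau_r$:

$$\tau_r^{-1}\dot x_i=x_i(1-x_i)\,h_i(x,s),\qquad h_i=-\mu x_i-I-\lambda\sum_jx_j+\sum_jJ_{ij}s_jx_j,\tag{1}$$

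$$\dot s_i=1-s_i-\rho x_is_i.\tag{2}$$

Here $x_i\in[0,1]$ is a firing rate and $s_i\in(S,1]$ is a synaptic variable, with $S=1/(1+\rho)$. The parameters are the tonic inhibition $I\ge0$, the feedback inhibition $\lambda>0$, the inverse gain $\mu\ge0$ and the strength of depression $\rho>0$.

A pattern is a vertex of $[0,1]^N$, identified with its set $A$ of active neurons. The Hebbian rule of [1], diagonal included, is

$$J_{ij}=\#\{\text{learned patterns containing both } i \text{ and } j\}.\tag{3}$$

### 2.1 Eigenvalue computations

The input to neuron $i$ at $A$ is $H_i=\sum_{j\in A}J_{ij}s_j$. For frozen $s$, the right-hand side of (1) has a diagonal Jacobian at $A$, with eigenvalues

$$\sigma_i(A,s)=\begin{cases}H_i-I-\lambda|A|,&i\notin A,\\ I+\lambda|A|+\mu-H_i,&i\in A.\end{cases}$$

A pattern is *stable at rest* if these are all negative for $s=(1,\dots,1)$. We write

$$\theta=I+(m-1)\lambda,\qquad \Theta=I+m\lambda+\mu.$$

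Let $A_0,A_1,\dots$ be patterns of size $m$, where $A_n$ arises from $A_{n-1}$ by removing a neuron $b_n$ and adding a new one $d_n$. The transition pattern is $B_n=A_{n-1}\cap A_n$. Given times $t_0<t_1<\cdots$ and an initial value, let $s(t)$ solve (2) with $x=A_{n-1}$ on $[t_{n-1},t_n]$. The sequence is a *chain with margin* $\delta\in(0,1]$ if the times and the initial value can be chosen so that, for every transition:

- **(C1)** On $[t_{n-1},t_n]$ all eigenvalues at $A_{n-1}$ are negative, except that $\sigma_{b_n}$ vanishes at $t_n$.
- **(C2)** At time $t_n$ all eigenvalues at $B_n$ are negative, except that $\sigma_{d_n}\ge\delta\theta$. All eigenvalues at $A_n$ are negative.

Since $h$ is affine in $x$, these signs give connecting trajectories along the edges $A_{n-1}\to B_n\to A_n$. These are the elementary chains of [1]. Multiplying $J,I,\lambda,\mu$ by a common positive factor preserves the conditions.

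A chain is *Hebbian* if its patterns are stable at rest and $J$ is given by (3) for exactly these patterns, each learned once. A *Hebbian cycle of length* $L$ is an infinite Hebbian chain that repeats $L$ distinct patterns periodically.

**Problem.** How large is $L_m(N,\delta)$, the greatest number of patterns in a Hebbian chain with margin $\delta$ and no repeated pattern? Can it exceed $N^2$?

### 2.2 Effect of noise

We model noise by adding the inward term

$$\eta\,[\zeta_i^+(t)(1-x_i)-\zeta_i^-(t)x_i]$$

to the right-hand side of (1). The $\zeta_i^\pm$ are arbitrary measurable functions with values in $[1,2]$, and may be random.

**Proposition 1.** *Fix an infinite chain with $J\ge0$. Let $\tau_r\to\infty$ and $\eta\to0$ with $\tau_r^{-1}\log(1/\eta)\to0$, and let the initial state tend to $(A_0,s(t_0))$. Then the state at each fixed $t\in(t_n,t_{n+1})$ tends to $(A_n,s(t))$, uniformly in the $\zeta_i^\pm$.*

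The proof is in Appendix C.

### 2.3 Constructing heteroclinic chains

Let $m\ge3$ and $K\ge3m$. A *machine* consists of a finite set $Z$ of states, permutations $G_\ell$ of $Z$, and maps $v_\ell$ defined on $Z$, for $\ell\in\mathbb Z/K$. We require that $G_K\cdots G_1$ fix one state and permute the others in a single cycle. A *run* is a sequence with $z_n=G_n(z_{n-1})$. Up to shifts by multiples of $K$ there are two runs: a short one of period $K$ and a long one of period $L=K(|Z|-1)$.

The neurons are the pairs $(\ell,v_\ell(z))$, and those with a given $\ell$ form the layer $V_\ell$. At step $n$ a run produces the neuron $(n\bmod K,v_n(z_n))$. Two neurons are *linked at distance* $r$, for $1\le r<m$, if some run produces them $r$ steps apart. Let $w_n$ be the neurons produced by the long run. The learned patterns are the windows

$$A_n=\{w_{n-m+1},\dots,w_n\}.$$

The machine is *balanced* if the $L$ windows of a period are distinct and there are numbers $c,\kappa,a_1,\dots,a_{m-1}\ge1$ such that, for every $\ell$:

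- each neuron of $V_\ell$ is produced by exactly $c\kappa/m$ values of $z_\ell$;
- each linked pair in $V_\ell\times V_{\ell+r}$ is produced by exactly $ca_r/(m-r)$ values of $z_\ell$.

Let $J^0$ have diagonal $\kappa$, entry $a_r$ for pairs linked at distance $r$, and zeros elsewhere. An occurrence of a neuron lies in $m$ windows, and an occurrence of a pair lies in $m-r$. The windows of the two runs together therefore have Hebbian matrix $cJ^0$. The short run contributes at most $m$ to any entry, so the Hebbian matrix of the $A_n$ satisfies

$$0\le J^0_{ij}-J_{ij}/c\le m/c.\tag{4}$$

We may always increase $N$ by adding neurons that belong to no pattern.

## 3 Results

For $m=2$ we have $L_2(N,\delta)=1$, by the argument of [1]. Both $b_n$ and $d_n$ would be joined to the single neuron of $B_n$ with weight 1, contradicting (C2). Larger patterns behave very differently.

**Theorem 1.** *Let $m\ge4$ and $\alpha>0$. For all large $N$ there is a Hebbian cycle on $N$ neurons with patterns of size $m$, margin $1/(8m^7)$, and length at least $N^{m-1-\alpha}$.*

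**Theorem 2.** *For fixed $m\ge3$ and $\delta>0$, we have $L_m(N,\delta)=o(N^{m-1})$.*

Thus $L_m(N,\delta)=N^{m-1-o(1)}$ for fixed $m\ge4$ and $0<\delta\le1/(8m^7)$, and the $o(1)$ cannot be removed.

**Theorem 3.** *For all large $N$ there is a Hebbian cycle on $N$ neurons of length at least $\exp(N^{1/6})$. Its patterns have size of order $N^{1/6}$, and it has a margin of order $N^{-1/2}$.*

**Corollary.** *In Theorems 1 and 3, let each pattern be learned independently with a suitable probability $p$, and multiply $I,\lambda,\mu$ by $p$. With probability at least $1-2/N$, all the patterns remain stable at rest and form an infinite chain with the same margin. The expected number of learned patterns is $O_m(N^3\log N)$ in Theorem 1 and $O(N^4\log N)$ in Theorem 3.*

The constructions have two parts. We first give algebraic conditions under which a balanced machine yields a chain, and then build machines that meet them. Put $a=\sum_{r=1}^{m-1}a_r$. The conditions are that, for some $g>0$ and all $n$,

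$$\sum_{j\in B_n}J^0_{ij}\le a-g\qquad\text{for } i\notin A_n\cup V_{n-m},\tag{5}$$

$$\sum_{j\in A_n}J^0_{ij}\le\frac{m}{m-1}\,a-g\qquad\text{for } i\notin A_n,\tag{6}$$

$$\sum_{r=1}^{m-1}(m-2r)a_r\ge mg.\tag{7}$$

They respectively exclude false successors, keep silent neurons silent at learned patterns, and favour forward motion.

**Proposition 2.** *Let a balanced machine satisfy (5)–(7). Put*

$$T=\frac g{8ma},\qquad\delta=\frac{gT}{4a},\qquad\epsilon=\frac\delta{200m^2},$$

*and assume that*

$$\kappa\ge4a/T,\qquad\kappa e^{-KT/3}\le\epsilon.\tag{8}$$

*Then for $\rho=1$ there are $I,\lambda,\mu>0$ with the following property. For every matrix $J\ge0$ within $\epsilon$ of $J^0$ in each entry, the $A_n$ are stable at rest and form an infinite chain with margin $\delta$.*

The chain is started by switching on the neurons of $A_0$ in order, at intervals $T$, with rested synapses. By (4) and rescaling, we obtain a Hebbian cycle whenever $m/c\le\epsilon$. Proposition 2 and Theorem 2 are proved in Appendix A.

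### 3.1 A simple example – four active neurons

Take $m=4$ and $(a_1,a_2,a_3)=(5,4,3)$. At a transition, the three active neurons have synaptic variables $\phi_1>\phi_2>\phi_3$, from youngest to oldest. The successor receives $5\phi_1+4\phi_2+3\phi_3$. The neuron just removed receives $3\phi_1+4\phi_2+5\phi_3$, which is less. A neuron with at most two links receives at most 10.

For mild depression, $\theta$ can therefore separate the successor from all these competitors, and no weight has to increase along the chain. The remaining task is to reuse each link many times without creating a second neuron in the next layer with all three links.

## 4 Examples

### 4.1 A case with many active neurons

We prove Theorem 3. Let $k$ be large, let $m=2k$, and let $q$ be a prime in $[512k,1024k]$. Put $P=\{k,k+1,k+2\}$. The machine has a register $(r,i)$ with values in $\mathbb F_q$ for each $r\in P$ and $i\in\mathbb Z/r$. Thus $Z=\mathbb F_q^{3k+3}$.

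Step $n$ visits the three registers $(r,n\bmod r)$, $r\in P$. The map $G_n$ applies a permutation of $\mathbb F_q^3$ to their contents, and $v_n$ shows their new contents.

The companion matrix of a primitive polynomial of degree $3k+3$ fixes zero and permutes the other states cyclically. It is a product of $O(k)$ invertible operations on at most two registers. By coprimality, each register with $r=k+1$ is visited together with each register with $r\ne k+1$ at least once in every $(k+2)^2$ steps. An operation on any other pair can be carried out by swapping one of them with an intermediate register, operating, and swapping back. The companion matrix can therefore be written as $G_K\cdots G_1$, with $K=Ck(k+1)(k+2)$ for an absolute integer $C$.

**The machine is balanced.** Any $k$ consecutive steps visit disjoint triples. Consider steps $n$ and $n+r$ with $1\le r<2k$, and the state just before step $n+\min(r,k)$. In this state the registers of step $n$ still hold its output, and those of step $n+r$ already hold its input. The two triples share one register if $r\in P$ and none otherwise. This state is a bijective function of $z_n$, so the required counts hold with

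$$c=q^{3k-3},\qquad\kappa=mq^3,\qquad a_r=\begin{cases}q(m-r),&r\in P,\\ m-r,&r\notin P.\end{cases}$$

A window shows the latest contents of every register, so the windows are distinct. Note that $3q(k-1)\le a\le4kq$.

**Conditions (5)–(7) hold with $g=k$.** Call a link strong if its distance lies in $P$. Within its layer, a neuron is determined by its strong links to three given neurons at distances $k,k+1,k+2$ on the same side.

- Let $i\notin A_n$ lie in a layer met by $A_n$. Members of $A_n$ at distance at least $k$ from $i$ all lie on one side of it. So $i$ has at most two strong links to $A_n$, and its total weight to $A_n$ is at most $2kq+m^2\le a-k$.
- Let $i$ lie in any other layer. Its total weight to $A_n$ is at most $a\le\frac m{m-1}a-k$. If also $i\notin V_{n-m}$, it has no link of distance 1 to $B_n$, so its total weight to $B_n$ is at most $a-a_1\le a-k$.

This proves (5) and (6). The sum in (7) is at least $\binom m3-6kq$, which exceeds $mk$ for large $k$.

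Finally, $4a/T=64a^2\le1024k^2q^2\le\kappa$. The quantities $T,\delta,\epsilon,KT$ have orders $k^{-2},k^{-3},k^{-5},k$. Hence (8) and $m/c\le\epsilon/2$ hold for large $k$. We obtain a Hebbian cycle of length $K(q^{3k+3}-1)\ge e^{3k\log k}$ on $Kq^3=O(k^6)$ neurons. Taking $k$ as large as $N$ allows proves Theorem 3. ∎

### 4.2 A case with a fixed number of active neurons

For Theorem 1, each neuron may show only about a fraction $1/(m-1)$ of the information in the state. Nevertheless $m-1$ pairwise links must determine the successor, and all links must have comparable weights. Appendix B constructs such a machine, with $a_r=\binom m2-r$. For $m=4$ these are the weights of Section 3.1.

### 4.3 Learning from a sample

We prove the corollary. In both constructions $m/c\le\epsilon/2$ for large $N$. Put $p=36\kappa\log N/(c\epsilon^2)$. If this exceeds 1, take $p=1$.

Otherwise each learned weight is binomial with mean at most $pc\kappa$. By Bernstein's inequality, it differs from its mean by more than $\epsilon pc/2$ with probability at most

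$$2\exp\!\left(-\frac{\epsilon^2pc}{12\kappa}\right)=2N^{-3}.$$

With probability at least $1-2/N$, the learned matrix divided by $pc$ is thus within $\epsilon$ of $J^0$, and Proposition 2 applies.

Since $L\le Nc\kappa/m$, the expected sample size is $O(\kappa^2\epsilon^{-2}N\log N)$. In Theorem 3 this is $O(k^{24}\log k)=O(N^4\log N)$. In Theorem 1, $\epsilon$ depends only on $m$. Also $\kappa=O_m(N)$, because each neuron has $\kappa(m-1)/(ma_1)$ links to the next layer. ∎

## 5 Discussion

The restriction to short chains found in [1] is specific to small patterns. From four active neurons on, suitably chosen patterns can be replayed in far greater number than there are synapses, with no additional learned pattern. The networks are also sparse. All layers have the same size, so at most a fraction $2m/K$ of the weights are nonzero.

These are extremal results. The sequences are highly structured and the constants are very large, so they say nothing about the capacity for random sequences. Theorem 2 does not cover the noise-induced transitions of [2]. We do not know whether its margin assumption can be dropped, or whether lengths exponential in $N$ are possible.

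### 5.1 Predictions on priming

For $m\ge5$ the corollary gives networks in which almost every recalled pattern was never presented during learning. In this model, activation of a target therefore need not reflect earlier exposure to it. The same synapses can also run the cycle backwards when the cue is reversed, since our verifications of (5) and (6) are symmetric under time reversal.

### 5.2 Symmetry and fine tuning

For fixed $m$, the inequalities of Appendix A.1 have room to spare that does not shrink with $N$. Thus $\rho$, $T$, $I/c$ and $\lambda/c$ may vary in a fixed neighbourhood, with $\mu/(c\kappa)=\phi(mT)+o(1)$ in the notation of that appendix. The global parameters need no finer tuning as the chain gets longer. Our proof does require the large self-couplings to be equal up to a small fraction of an off-diagonal weight. The balanced statistics of the sequence provide this accuracy.

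## Appendix A. Derivation of the constraints

### A.1 Sufficient conditions for a chain

We prove Proposition 2.

**Parameters.** A rested neuron that has been active for time $t$ has synaptic variable $\phi(t)=(1+e^{-2t})/2$. Condition (7) gives $g\le a$, so $(m+1)T\le1/4$ and $\delta\le T/4$. On $[0,1/4]$ we have $1/2\le|\phi'|\le1$ and $1-t\le\phi(t)\le1-t+t^2$. Put

$$\phi_r=\phi(rT),\qquad F=\sum_{r=1}^{m-1}a_r\phi_r,\qquad F^-=\sum_{r=1}^{m-1}a_r\phi_{m-r},\qquad\gamma=a\delta=\frac{gT}4.$$

Then $F\ge a-g/8$ and $\gamma\le g/32$. By (7),

$$F-F^-\ge mgT-am^2T^2\ge3\gamma.$$

Define $I,\lambda,\mu$ by

$$I=\gamma,\qquad\theta=F-2\gamma,\qquad\Theta=\kappa\phi_m+F^-.$$

It follows that

$$a-\frac g4\le\theta\le a,\qquad I+m\lambda=\frac{m\theta-I}{m-1}\ge\frac m{m-1}a-\frac g2.\tag{9}$$

In particular $\lambda>0$. Also $\mu>0$, since $\Theta>\kappa/2>2a$.

**Transition times.** Write $t_n=nT+u_n$. The cue gives $u_n=0$ for $-m<n\le0$. We define $t_n$ recursively as the time at which the input to $b_n=w_{n-m}$ from $A_{n-1}$ falls to $\Theta$. Put

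$$\Lambda=32m^2\epsilon,\qquad\beta=4m\epsilon/\kappa,\qquad a_0=\kappa.$$

Then $2m\beta=\Lambda/(4\kappa)$ and $2\Lambda+\beta\le T/2$.

Suppose that all earlier steps lasted at least $T/2$ and that $u_{n-m},\dots,u_{n-1}$ lie in an interval of length $2\Lambda$. When recruited, a neuron is either rested or has been silent for time at least $(K-m)T/2\ge KT/3$. By (8), the synaptic variable of an active neuron $w_j$ is then within $\epsilon/\kappa$ of $\phi(t-t_j)$.

Let $t=nT+u$, with $|u-u_{n-r}|\le T/2$ for $1\le r\le m$. The mean value theorem gives

$$H_{b_n}-\Theta=e-\sum_{r=1}^ma_{m-r}\,p_r\,(u-u_{n-r}),\qquad|e|\le2m\epsilon,\quad\tfrac12\le p_r\le1.$$

This is nonnegative at $u=\min_ru_{n-r}-\beta$ and nonpositive at $u=\max_ru_{n-r}+\beta$. The input $H_{b_n}$ decreases strictly, because all active $s_j$ exceed $S$. So $t_n$ exists, is unique, and is at least $t_{n-1}+T/2$. Moreover

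$$\Big|u_n-\sum_{r=1}^m\pi_ru_{n-r}\Big|\le\beta\quad\text{for some weights with}\quad\sum_r\pi_r=1,\quad\pi_r\ge\frac1{4\kappa}.\tag{10}$$

We now proceed in blocks of $m$ steps. Suppose that $u_{n-m},\dots,u_{n-1}$ lie in an interval $Y$ of length $\Lambda$, as they do initially. By (10) and induction, $u_{n+j}$ is within $(j+1)\beta$ of $Y$ for $0\le j<m$. The assumptions above therefore persist through the block. Each of these $m$ averages gives weight at least $1/(4\kappa)$ to $u_{n-1}$. Hence the new block lies within $m\beta$ of the interval

$$\frac{u_{n-1}}{4\kappa}+\Big(1-\frac1{4\kappa}\Big)Y,$$

and so again lies in an interval of length $\Lambda$. All $t_n$ are thus defined, and

$$|s_{w_{n-r}}(t_n)-\phi_r|\le2\Lambda+\epsilon\le\delta/3\qquad(1\le r\le m).\tag{11}$$

**Eigenvalues.** On $[t_{n-1},t_n]$, a neuron of $B_n$ has $s_i\ge\phi_{m-1}-T/12\ge\phi_m+T/3$. By (8), its self-input alone is at least $\kappa\phi_m+4a/3-\epsilon>\Theta$. Its eigenvalue is therefore negative at $A_{n-1}$ and at $B_n$. The same estimate covers all active neurons at rest. The eigenvalue of $b_n$ at $A_{n-1}$ has the required sign by the definition of $t_n$.

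By (6) and (9), a silent neuron at a learned pattern receives less than $I+m\lambda$, whatever the value of $s$.

It remains to check the silent neurons at $B_n$ at time $t_n$. We use (11) and $m\epsilon<\gamma/3$.

- The neuron $w_n$ receives at least $F-\gamma=\theta+\gamma\ge(1+\delta)\theta$.
- A neuron of $V_{n-m}$ receives less than $F^-+\gamma\le\theta$.
- Any other silent neuron receives at most $a-g+m\epsilon<\theta$, by (5) and (9).

This proves (C1), (C2) and stability at rest. ∎

### A.2 Necessary conditions on the length

We prove Theorem 2. Consider a Hebbian chain of $L$ distinct patterns with margin $\delta$. Stability of $A_{n-1}$ at rest gives

$$J_{d_nj}<I+m\lambda<2\theta\qquad(j\in B_n).\tag{12}$$

Colour each pair of distinct neurons by $\min(\lfloor mJ_{ij}/(\delta\theta)\rfloor,\lceil2m/\delta\rceil)$. There are $q=\lceil2m/\delta\rceil+1$ colours. A neuron outside $B_n$ with the same colours to $B_n$ as $d_n$ receives the same input up to less than $\delta\theta$. By (C2):

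**(U)** Among the neurons outside $B_n$, only $d_n$ has its vector of colours to $B_n$.

Since the patterns are distinct, $B_n$ and this vector determine $n$. Each set of $m-1$ neurons is thus a transition pattern at most $R=q^{m-1}$ times, and $L=O(N^{m-1})$.

Suppose that $L/N^{m-1}$ stays bounded away from zero along a sequence $N\to\infty$. After passing to a subsequence, there are two cases.

**Case 1: $\theta\le CN^{m-3}$.** We use the coloured regularity lemma [20]. For given $q$ and $\epsilon>0$ there is $M_0$ with the following property. Every $q$-colouring of the pairs of a sufficiently large set admits a partition into $M$ parts, $1/\epsilon\le M\le M_0$, with sizes differing by at most one, in which all but $\epsilon M^2$ pairs of parts are *regular*. Regular means that the density of each colour changes by at most $\epsilon$ on passing to subsets of relative sizes at least $\epsilon$.

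Fix a small $\beta>0$ and take $\epsilon=(\beta/2)^m$. Call a pair of neurons bad if it lies inside a part, joins an irregular pair of parts, or has a colour of density below $\beta$ between its parts. There are at most $(5\epsilon+q\beta)N^2$ bad pairs. By (3) and (12), a pair occurs as $\{d_n,j\}$, with $j\in B_n$, for fewer than $2\theta$ values of $n$. So at most $2C(5\epsilon+q\beta)N^{m-1}$ transitions involve a bad pair in this way.

For every other transition, list $B_n$ as $j_1<\dots<j_{m-1}$. Its *type* consists of the parts $U_r\ni j_r$ and the colours $\chi_r$ of $\{d_n,j_r\}$. For each type that occurs, fix one such transition and let $W$ be the part containing its $d_n$. Then $W\ne U_r$, and $(U_r,W)$ is regular with density at least $\beta$ in colour $\chi_r$.

If $Y\subset W$ and $|Y|\ge\epsilon|W|$, all but $\epsilon|U_r|$ members of $U_r$ are joined in colour $\chi_r$ to at least $\beta|Y|/2$ members of $Y$. Apply this successively for $r=1,\dots,m-1$. For all but a fraction $m\epsilon$ of the tuples in $\prod_rU_r$, at least $(\beta/2)^{m-1}|W|\ge2$ neurons of $W$ have the colour vector $(\chi_r)$. By (U), every transition of this type uses one of the exceptional tuples. Summing over types gives

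$$L-1\le\big[2C(5\epsilon+q\beta)+Rm\epsilon\big]N^{m-1}$$

for large $N$. Since $\beta$ is arbitrary, this is a contradiction.

**Case 2: $\theta/N^{m-3}\to\infty$.** Call a pair heavy if $J_{ij}\ge\delta\theta/(2m)$. Since $\sum_{i<j}J_{ij}=\binom m2L$, there are $o(N^2)$ heavy pairs. Hence only $o(N^{m-1})$ indices $n$ have a heavy pair inside $B_n$. It suffices to bound by a constant the length of an interval of indices with no such pair.

Within such an interval, suppose that $B_{n+1}\ne B_n$. Then $B_{n+1}$ arises by replacing some $b\in B_n$ with $d=d_n$. The other members of $B_n$ are not heavily joined to $d$, so at time $t_n$

$$J_{db}s_b>(1+\delta/2)\theta.$$

For every $e\ne b,d$ we have $J_{eb}s_b<\theta$. This follows from (C2) if $e\notin A_n$, and from the absence of heavy pairs if $e\in B_n$. Thus $d$ is the unique strongest partner of $b$, by a factor of more than $1+\delta/2$. Also $\theta<J_{db}<2\theta$.

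Follow one of the $m-1$ members of $B_n$ through its successive replacements. Once it returns to the neuron it has just left, it alternates between two neurons. Until then, the weights along its path increase by factors of more than $1+\delta/2$, which can happen at most $2/\delta$ times. So it visits at most $2/\delta+2$ neurons. The interval therefore has length at most $R(2/\delta+2)^{m-1}$. This gives $L=o(N^{m-1})$, again a contradiction. ∎

## Appendix B. Implementation with patterns of fixed size

We prove Theorem 1. Fix $m\ge4$, and put $a_r=\binom m2-r$, so that $a=(m-2)\binom m2$.

### B.1 Digits that can be checked in pairs

Fix an integer $M\ge1$. Let $\Delta$ be the set of vectors in $\{-M,\dots,M\}^m$ with zero sum. Its size $\nu$ is at least $(M/m)^{m-1}$. Let $\Omega$ be the set of the $\nu!$ matrices whose rows list $\Delta$ in some order.

Write $f_i(\omega)$ for column $i$ of $\omega\in\Omega$, with $i\in\mathbb Z/m$. A column takes at most $X=(2M+1)^\nu$ values. Since $\nu!\ge(\nu/e)^\nu$, we can choose $M$ so that

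$$\frac{\log|\Omega|}{\log X}\ge\frac{\log(\nu/e)}{\log(2M+1)}>m-1-\alpha.\tag{13}$$

Row permutations act transitively on $\Omega$, and column permutations preserve it. So every value of every $f_i$ is taken the same number $D_0$ of times. Likewise every value of every pair $(f_i,f_j)$, $i\ne j$, is taken the same number $c_0$ of times. Exchanging the zero row with $(0,0,1,-1,0,\dots)$ or with $(0,1,-1,0,\dots)$ shows that $1<c_0<D_0$.

**Lemma 1.** *If $(y_i,y_j)$ is a value of $(f_i,f_j)$ for all $i\ne j$, then $y_1+\dots+y_m=0$.*

*Proof.* The inner products $\langle f_i(\omega),f_j(\omega)\rangle$, including those with $i=j$, do not depend on $\omega$. Hence $|\sum_iy_i|^2=|\sum_if_i(\omega)|^2=0$. ∎

### B.2 A reversible counter

Let $Z=Z_1\times\dots\times Z_d$, with $d\ge3$ and each $|Z_j|$ even and at least 4. We call the coordinates digits. A *gate* is a permutation of $Z$ that reads and changes only a set of at most three digits.

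**Lemma 2.** *Some product of at most $4d^3$ gates fixes one state and permutes the others cyclically.*

*Proof.* Order each $Z_j$. Let $\pi$ be an even permutation of $Z_i\times Z_j$ and $E$ a set of other digits. Let $\pi^E$ apply $\pi$ when all digits of $E$ are maximal, and do nothing otherwise. If $|E|\le1$, this is a gate.

Every even permutation of at least five points is a commutator $[\pi_1,\pi_2]$ of even permutations [21]. Splitting $E$ into halves gives $\pi^E=[\pi_1^{E_1},\pi_2^{E_2}]$. By induction, $\pi^E$ is a product of at most $4^{\lceil\log_2d\rceil}\le4d^2$ gates.

Read a state as an integer in mixed radix, with digit 1 least significant. Adding one modulo $|Z|$ is the composition $C_1\cdots C_d$, where $C_j$ increases digit $j$ cyclically when all lower digits are maximal. Let $\tau$ exchange the two largest integers. Then $C_1\cdots C_d\tau$ fixes the largest integer and permutes the others cyclically.

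For $j<d$, the map $C_j$ has the form $\pi^E$ on $Z_j\times Z_d$, and $\pi$ is even because $|Z_d|$ is even. The map $C_d\tau$ has this form on $Z_1\times Z_d$, with $E=\{2,\dots,d-1\}$. There $\pi$ is a cycle of even length times a transposition, so it too is even. ∎

### B.3 The machine

Put $q_*=c_0^3\,m!\prod_ra_r$ and $Q=D_0^3q_*^{2m}$. A state has $k$ *main* digits in $\Omega$ and $5m^2$ *auxiliary* digits in $\mathbb Z/Q$. We let $k\to\infty$ with everything else fixed.

Let $d=k+5m^2$. Pad the product of Lemma 2 to $4d^3$ gates with identities, and put $K=16md^3$. Let $G_\ell$ be the $i$th gate when $\ell=4mi$, and the identity otherwise.

Let $\Gamma_\ell$ be the set of digits of the gate, if any, placed within distance $m$ of $\ell$. Let $O_\ell$ be the set of main digits in $\Gamma_\ell$. For $0\le r<m$ we have $|\Gamma_\ell\cup\Gamma_{\ell+r}|\le3$.

To each label $(\ell,r)$ with $0\le r<m$, assign an auxiliary digit $j(\ell,r)\notin\Gamma_\ell\cup\Gamma_{\ell+r}$. We require different labels to receive different digits whenever their values of $\ell$ are within distance $2m$. A greedy choice works, since at most $4m^2+m+2<5m^2$ digits are ever forbidden. Define

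$$q_{\ell,r}=c_0^{|O_\ell\cup O_{\ell+r}|}\,\frac{m!\,a_r}{m-r}\quad(1\le r<m),\qquad q_{\ell,0}=\frac{D_0^{|O_\ell|}\,q_*^{2m}}{\prod_{r=1}^{m-1}q_{\ell,r}\,q_{\ell-r,r}}.$$

For $r\ge1$ the integer $q_{\ell,r}$ divides $q_*$, so all these numbers are integers dividing $Q$. The maps $v_\ell$ show the digits as follows.

- A main digit $\omega$ is shown whole in layer $\ell$ if it belongs to $O_\ell$. Otherwise only $f_\ell(\omega)$ is shown.
- The digit $j(\ell,r)$ is shown only modulo $Q/q_{\ell,r}$ in layers $\ell$ and $\ell+r$. Apart from these reductions, auxiliary digits are shown whole.

Consider any $m$ consecutive layers. At most one gate acts among them, and its digits are shown whole in all of them. Every other digit is constant there along any run. Each auxiliary digit is reduced there by at most one label, hence in at most two layers.

### B.4 Verification of the conditions

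We count states digit by digit. A neuron of $V_\ell$ is produced by

$$D_0^{k-|O_\ell|}\,q_{\ell,0}\prod_{r=1}^{m-1}q_{\ell,r}\,q_{\ell-r,r}=D_0^kq_*^{2m}$$

states. The only auxiliary digit reduced in both $V_\ell$ and $V_{\ell+r}$ is $j(\ell,r)$. So a linked pair in these layers is produced by

$$c_0^{k-|O_\ell\cup O_{\ell+r}|}\,q_{\ell,r}=m!\,c_0^k\,\frac{a_r}{m-r}$$

states. A window shows each digit either whole or through all its columns, so the windows are distinct. The machine is balanced, with $c=m!\,c_0^k$ and $\kappa$ a constant multiple of $(D_0/c_0)^k$.

Next, let $y\in V_n$ be linked to all of $w_{n-1},\dots,w_{n-m+1}$. We show that $y=w_n$ by considering each digit.

1. The digits of a gate acting in the window are fixed by the link with $w_{n-1}$.
2. If another digit is shown whole by some $w_{n-r}$, that link fixes what $y$ shows of it. This covers all remaining auxiliary digits, because $m-1\ge3$.
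3. Otherwise the digit is a main digit $\omega$, of which the $w_{n-r}$ show $m-1$ different columns. If $y$ shows a whole matrix, it has these columns and so equals $\omega$. If $y$ shows one column, that column is $f_n(\omega)$ by Lemma 1.

Only $V_n$ and $V_{n-m}$ can contain a neuron linked to every member of $B_n$. So a neuron outside $A_n\cup V_{n-m}$ has at most $m-2$ links to $B_n$. No neuron is linked to all $m$ members of $A_n$. Conditions (5)–(7), with $g=1$, now follow from

$$(m-2)a_1=a-(m-2),\qquad(m-1)a_1=\frac{m\,a}{m-1}-\frac{m-2}2,\qquad\sum_r(m-2r)a_r=\binom m3.$$

As $k\to\infty$, both $c$ and $\kappa$ tend to infinity, while $\log\kappa=O(k)$ and $K\ge k^3$. Thus (8) and $m/c\le\epsilon/2$ eventually hold. Proposition 2 gives a Hebbian cycle with margin $1/(32ma^2)\ge1/(8m^7)$.

Its length is at least $|\Omega|^k$, and it uses at most $KQ^{5m^2}|\Omega|^3X^k=O(k^3X^k)$ neurons. Taking $k$ as large as $N$ allows and using (13) proves Theorem 1. ∎

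## Appendix C. From chains to noisy trajectories

We prove Proposition 1 along an arbitrary sequence of admissible parameters and noises. Near a vertex $\xi$, put $y_i=|x_i-\xi_i|$ and $\tilde\sigma_i=(-1)^{\xi_i}h_i(x,s)$. For $y_i\le1/4$ and fixed $\gamma>0$:

- **(i)** If $\tilde\sigma_i\le-\gamma$, then $\tau_r^{-1}\dot y_i\le-\gamma y_i/2+2\eta$. A coordinate that is $o(1)$ stays $o(1)$.
- **(ii)** If $\tilde\sigma_i\ge\gamma$, then $\tau_r^{-1}\dot y_i\ge\gamma y_i/2+\eta/4$. The coordinate reaches any fixed level $y_*\le1/4$ in time $O(\tau_r^{-1}\log(1/\eta))=o(1)$.

Suppose that the state is $(A_{n-1},s(t_{n-1}))+o(1)$ at time $t_{n-1}+o(1)$. By (C1), (i) and Gronwall's inequality for (2), it remains $(A_{n-1},s(t))+o(1)$ up to any fixed time before $t_n$. It therefore does so up to some time $t_n-o(1)$.

Write $b=b_n$. In a small fixed neighbourhood of $(A_{n-1},s(t_n))$, statement (i) applies to every $i\ne b$. There $\sigma_b(A_{n-1},s)$ increases at a rate bounded below by a positive constant, since the active $s_j$ exceed $S$. For $s=s(t_n)$, the affine function $h_b$ vanishes at $A_{n-1}$ and is negative at $B_n$. Hence $\tilde\sigma_b$ increases with $y_b$, and

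$$\tilde\sigma_b\ge\sigma_b(A_{n-1},s)-o(1).$$

Fix a small level $y_*$. For every small fixed $\nu>0$, if $y_b$ has not reached $y_*$ by time $t_n+\nu$, then (ii) applies from that time on. So $y_b$ reaches $y_*$ at time $t_n+o(1)$, while the other $y_i$ are $o(1)$.

In the fast time $\tau_rt$, the equations converge to the noiseless system with $s$ frozen at $s(t_n)$. By continuous dependence on bounded intervals, the solution follows the first connecting edge and reaches $B_n+o(1)$ at time $t_n+o(1)$. There (C2), (i) and (ii) bring $x_{d_n}$ to a small fixed level in time $o(1)$, while the other deviations remain $o(1)$. The solution then follows the second edge and reaches $(A_n,s(t_n))+o(1)$ at time $t_n+o(1)$. Induction on $n$ completes the proof. ∎
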